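# Closing the Root Gap of Least Trimmed Squares: The Semidefinite Rank of the Hyperplane Arrangement Formulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meng, Gómez and Mazumder add hyperplane arrangement constraints to a mixed-integer formulation of penalized least trimmed squares. The constraints shrink the branch-and-bound tree but leave the root bound unchanged. We ask how far the formulation must be lifted before no branching is needed. With $p$ features, its sum-of-squares relaxation of order $p$ is exact for every dataset, whatever the sample size $n$. Our main result is that order $p-1$ is not, for every $p\ge2$, although about $p/2$ suffices for quadratic problems in $p$ binary variables. Without the arrangement constraints, the order needed is $\Omega(\sqrt{\log n})$ even for one feature. With them, convexifying $k$ observations at a time requires $k=\Omega(n)$ even for two features.

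## 1. Introduction

A few corrupted observations can ruin a least squares fit. Least trimmed squares (LTS) guards against this by letting the estimator discard observations. Given rows $x_i\in\mathbb R^p$, responses $y_i$, and parameters $\lambda\ge0$ and $\mu>0$, its penalized form is

$$
\min_{\beta\in\mathbb R^p,\ z\in\{0,1\}^n}\ \frac12\sum_{i=1}^n(1-z_i)r_i^2+\frac\lambda2\|\beta\|^2+\mu\sum_{i=1}^n z_i,\qquad r_i=y_i-x_i^\top\beta. \tag{1}
$$

Gómez and Neto (2023) give perspective formulations of (1). Meng, Gómez and Mazumder (2026) add the optimality condition that $z_i$ is determined by the position of $\beta$ relative to the hyperplanes $r_i=\pm\sqrt{2\mu}$. They derive the resulting convex hull for one observation and bound the branch-and-bound tree by $O(n^{p+1})$ nodes. Xu et al. (2026) extend the approach to other losses.

These gains come from branching. Meng et al. prove that the new constraints are redundant at the root, and they point to sets of several observations as a source of stronger formulations. This suggests a question: *how many observations must interact in a convex relaxation before the root gap vanishes, and do the arrangement constraints change the answer?*

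### Contributions

We determine the worst-case order at which the sum-of-squares hierarchy over the arrangement becomes exact, and we compare it with three alternatives.

| Relaxation | Order or level needed in the worst case |
|---|---|
| Sums of squares, using all equations valid on the arrangement | exactly $p$ (Propositions 1 and 3) |
| Standard Lasserre hierarchy of the formulation, data in general position | $p$ or $p+1$ (Propositions 2 and 3) |
| Lasserre hierarchy without arrangement constraints | $\Omega(\sqrt{\log n})$ for $p=1$ (Proposition 4) |
| Convex hulls of $k$ observations, with arrangement constraints | $k>(n-3)/2$ for $p=2$ (Proposition 5) |

Thus constraints that are redundant in the continuous relaxation turn an unbounded order into one that depends only on $p$. We know of no earlier bound on the exact order for (1) that is independent of $n$. The upper bounds rest on an argument of Varchenko and Gelfand (1987). Most of the work goes into the matching lower bound, which also determines the largest theta rank of an arrangement in $\mathbb R^p$.

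### Outline

Section 2 reviews the formulation and its relaxations. Section 3 determines the exact order. Section 4 shows what happens when either ingredient is removed. The longer proofs are in the appendix.

## 2. Review of the formulation and its relaxations

### 2.1 The hyperplane arrangement formulation

We assume $x_i\neq0$, since a zero row contributes a constant. After rescaling $y$ and $\beta$, we take $\mu=1/2$ and double the objective. The optimal value is then

$$
\zeta^*=\min_\beta f(\beta),\qquad f(\beta)=\lambda\|\beta\|^2+\sum_{i=1}^n\min\{r_i^2,1\}.
$$

Multiplying the rows by $c>0$ and $\lambda$ by $c^2$ gives an equivalent instance. Hence an example for one $\lambda>0$ gives an example for all $\lambda,\mu>0$.

The integer points of finite cost in the formulation of Meng et al. are the solutions of the following system, for $i\in[n]$:

$$
(z_i^\pm)^2=z_i^\pm,\qquad z_i^+z_i^-=0,\qquad w_i^\pm=\pm r_iz_i^\pm, \tag{2}
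$$

$$
z_i^\pm\ge0,\quad z_i^++z_i^-\le1,\quad w_i^\pm\ge z_i^\pm,\quad |r_i-w_i^++w_i^-|\le1-z_i^+-z_i^-. \tag{3}
$$

The last constraint stands for two linear inequalities. The objective is

$$
F=\lambda\|\beta\|^2+\sum_{i=1}^n\big[(r_i-w_i^++w_i^-)^2+z_i^++z_i^-\big].
$$

The *band* of observation $i$ is $\{\beta:|r_i|\le1\}$. Let $\Omega$ be the complement of the $2n$ hyperplanes $r_i=\pm1$. Its components are the *regions*. Each $\beta\in\Omega$ extends uniquely to a solution of (2)–(3). A polynomial $q$ in $(\beta,z^\pm,w^\pm)$ therefore defines a function $\hat q$ on $\Omega$, and $\hat F=f$.

The data are in *general position* if any of the $2n$ hyperplanes that share a point have linearly independent normals. For fixed rows, this holds for all $y$ outside finitely many hyperplanes.

### 2.2 Semidefinite relaxations

The order-$k$ bound $\zeta_k$ of Lasserre (2001) is the infimum of $L(F)$ over linear functionals $L$ on polynomials of degree at most $2k$ such that:

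- $L(1)=1$, and $L(g^2)\ge0$ whenever $\deg g\le k$;
- $L(cg^2)\ge0$ for each inequality $c\ge0$ in (3), whenever $\deg g\le k-1$;
- $L(eq)=0$ for each equation $e=0$ in (2), whenever $\deg q\le2k-2$.

As in the theta bodies of Gouveia, Parrilo and Thomas (2010), one may impose all valid equations. We write $\zeta_k^+$ for the bound obtained by also requiring $L(q)=0$ whenever $\hat q=0$. Both bounds are values of semidefinite programs of size $(n+p)^{O(k)}$. Evaluation at points of $\Omega$ shows that

$$
\zeta_k\le\zeta_k^+\le\zeta^*.
$$

We construct functionals by a standard separation argument.

**Lemma 1.** *Let $\mathcal V$ be a finite-dimensional space of real functions on a set. Let $\mathcal S\subseteq\mathcal V$ be a closed set of nonnegative functions that contains $1$ and is invariant under nonnegative scaling. If $u\in\mathcal V$ is not a finite sum of elements of $\mathcal S$, then some finitely supported signed measure $\nu$ satisfies $\nu(1)=1$, $\nu\ge0$ on $\mathcal S$, and $\nu(u)<0$.*

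*Proof.* Choose a finite set $E$ such that restriction to $E$ is injective on $\mathcal V$. The set $\{s\in\mathcal S:\sum_E s=1\}$ is compact. Its convex hull is compact and avoids $0$, so the cone it generates is closed. Separate $u$ from this cone by a combination of evaluations on $E$. Add a small point mass to make $\nu(1)>0$, and normalize. ∎

In particular, $\mathcal S$ may be the set of squares of a finite-dimensional space containing $1$.

### 2.3 Known results on exactness

For quadratic problems in $n$ binary variables, the worst-case exact order is about $n/2$ (Laurent 2003; Fawzi, Saunderson and Parrilo 2016; Sakaue et al. 2017). The use of optimality conditions to obtain finite convergence appears in Nie, Demmel and Sturmfels (2006), who work with gradient equations. For capped quadratic losses in geometric perception, Yang and Carlone (2022) report that low-order relaxations without arrangement constraints are empirically exact. Our results concern worst-case data.

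## 3. Strength of the relaxations with hyperplane arrangements

### 3.1 Order $p$ suffices

Index the hyperplanes by $j\in[2n]$. For $j=(i,\pm)$, put $\ell_j=\pm r_i-1$ and $h_j=z_i^\pm$. On $\Omega$,

$$
h_j=\mathbf 1\{\ell_j>0\},\qquad h_j\ell_j=w_i^\pm-z_i^\pm. \tag{4}
$$

Write $h_J=\prod_{j\in J}h_j$, and call $J$ *independent* if its normals are linearly independent. A minimal dependent set $C$ has at most $p+1$ elements and satisfies an identity

$$
\sum_{j\in C}a_j\ell_j=-\gamma_C,\qquad a_j\neq0,\quad\gamma_C\ge0. \tag{5}
$$

In general position, $\gamma_C>0$. Put $e_j=h_j$ if $a_j>0$ and $e_j=1-h_j$ otherwise, and let $H_C=\prod_{j\in C}e_j$. The next lemma is essentially due to Varchenko and Gelfand (1987).

**Lemma 2.** *Each $H_C$ vanishes on $\Omega$. Each polynomial $h_J$ is a linear combination of monomials $h_{J'}$ with $J'\subseteq J$ independent, and of products $H_Ch_{J''}$ with $C$ and $J''$ disjoint subsets of $J$.*

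*Proof.* If $H_C=1$ at a point of $\Omega$, every term on the left of (5) is positive, which is impossible. Also, $H_C$ equals $\pm h_C$ plus monomials indexed by proper subsets of $C$. If $J$ is dependent, choose $C\subseteq J$, substitute in $h_J=h_Ch_{J\setminus C}$, and induct on $|J|$. ∎

**Proposition 1.** *For all data and all $\lambda\ge0$, we have $\zeta_p^+=\zeta^*$.*

*Proof.* On a region $R$, the function $f$ is the quadratic obtained by fixing $z$ in the original problem. That quadratic is at least $\zeta^*$ on all of $\mathbb R^p$. It therefore equals $\zeta^*+\sum_l a_{R,l}^2$ for some affine functions $a_{R,l}$. Hence

$$
f-\zeta^*=\sum_{R,l}(\mathbf 1_R\,a_{R,l})^2\quad\text{on }\Omega. \tag{6}
$$

By Lemma 2, $\mathbf 1_R$ is a combination of monomials $h_J$ with $J$ independent. It suffices to represent $h_Ja$, for $a$ affine, by a polynomial of degree at most $p$.

This is immediate if $|J|<p$. If $|J|=p$, then $a$ is a combination of $1$ and the $\ell_j$ with $j\in J$. By (4), each $h_J\ell_j$ is represented in degree $p$. Applying any feasible $L$ to (6) now gives $L(F)\ge\zeta^*$. ∎

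One order higher, the standard hierarchy derives the necessary equations from (3) by itself.

**Proposition 2.** *If the data are in general position, then $\zeta_{p+1}=\zeta^*$.*

The proof is in Appendix A.1.

### 3.2 Order $p-1$ does not suffice

By Lemma 2, the moments of degree $p$ already assign a signed mass to every region. Together with the results for binary problems, this suggests that order about $p/2$ might be enough. It is not.

**Proposition 3.** *For every $p\ge2$ there is an instance with $p$ features, rational data in general position, and $\lambda>0$, such that $\zeta_{p-1}^+<\zeta^*$.*

The construction adapts the secret sharing scheme of Shamir (1979). Each observation sees one value of a polynomial of degree $p-1$. The objective depends on the constant term, which $p-1$ values do not reveal.

Let $N=12(p-1)+1$. For $B=(B_0,\dots,B_{p-1})\in(\mathbb R^D)^p$ and $t\in[N]$, write

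$$
B[t]=\sum_{l=0}^{p-1}t^{-l}B_l.
$$

Let $\mathcal G$ be the span of the real functions on $(\mathbb Z^D)^p$ that depend on only $p-1$ of the vectors $B[1],\dots,B[N]$.

**Lemma 3.** *There exist $D$, a rational polynomial $P\ge0$ on $\mathbb R^D$ of degree $12$ with $P(0)=0$, and a finitely supported signed measure $\nu$ on $(\mathbb Z^D)^p$, such that*

$$
\nu(1)=1,\qquad\nu(g^2)\ge0\ \ \text{for all }g\in\mathcal G,\qquad\sum_B\nu(B)P(B_0)<0.
$$

The proof is in Appendices A.2 and A.3. Secrecy alone does not prove the lemma, because sums of functions of different shares can recover functions of $B_0$. Identity (7) below is an example.

*Proof of Proposition 3.* **The instance.** The map $\xi\mapsto P(\sum_l\xi^lB_l)$ is a polynomial of degree at most $N-1$. Lagrange interpolation gives rational numbers $c_t$ with

$$
P(B_0)=\sum_{t=1}^Nc_tP(B[t])\qquad\text{for all }B\in(\mathbb R^D)^p. \tag{7}
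$$

Choose $\omega\in\mathbb R^D$ with coordinates linearly independent over $\mathbb Q$. Put

$$
u_t=(1,t^{-1},\dots,t^{-(p-1)}),\qquad\beta(B)=(\omega^\top B_0,\dots,\omega^\top B_{p-1}).
$$

Then $u_t^\top\beta(B)=\omega^\top B[t]$, and any $p$ of the $u_t$ form a basis.

Let $E=\operatorname{supp}\nu\cup\{0\}$ and $\mathcal Y_t=\{B[t]:B\in E\}$. Choose an integer $\kappa\ge1$ such that all the numbers $\kappa c_tP(Y)$ with $Y\in\mathcal Y_t$ are integers. Let $\Delta$ be their largest absolute value, and put $A=N\Delta+1$. For each $t$ and each $Y\in\mathcal Y_t$, include

$$
A-\kappa c_tP(Y)\quad\text{copies of the observation}\quad(x,y)=(Ku_t,\ K\omega^\top Y).
$$

Take the integer $K$ so large that bands share a point only if their central hyperplanes do. This is possible because there are finitely many subsystems, and an inconsistent linear system stays inconsistent under small changes of its right side. In particular, bands with the same $t$ and different $Y$ are disjoint. For now, set $\lambda=0$.

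**The optimal value.** We claim that no point lies in more than $NA$ bands, counted with multiplicity. A point that misses all the bands of some $t$ lies in at most $(N-1)(A+\Delta)<NA$ bands.

Otherwise it lies in a band $(t,Y_t)$ for every $t$. Then some $\beta'$ satisfies $u_t^\top\beta'=\omega^\top Y_t$ for all $t$. Let $B'\in(\mathbb Q^D)^p$ solve $B'[t]=Y_t$ for $t\le p$. We have $\beta'=\beta(B')$, so $\omega^\top(B'[t]-Y_t)=0$ for every $t$. Rational independence gives $B'[t]=Y_t$ for every $t$. By (7), the number of bands is $NA-\kappa P(B_0')\le NA$, which proves the claim.

Thus $f\ge n-NA$. For $B\in E$, the point $\beta(B)$ is at the center of each band $(t,B[t])$ and lies in no other band. Since $0\in E$ and $P(0)=0$, we obtain

$$
\zeta^*=n-NA,\qquad\beta(B)\in\Omega,\qquad f(\beta(B))=\zeta^*+\kappa P(B_0)\quad(B\in E). \tag{8}
$$

**The relaxation.** Define $L(q)=\sum_B\nu(B)\,\hat q(\beta(B))$. Clearly $L(1)=1$, and $L(q)=0$ when $\hat q=0$.

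On $\Omega$, each of $z_i^\pm$, $w_i^\pm$ and the constraint functions in (3) depends on a single $u_t^\top\beta$. Each coordinate of $\beta$ is a linear combination of the $u_t^\top\beta$. So if $\deg g\le p-1$, the function $B\mapsto\hat g(\beta(B))$ agrees on $E$ with a member of $\mathcal G$. The same holds for $\sqrt{\hat c}\,\hat g$ when $c\ge0$ is in (3) and $\deg g\le p-2$. By Lemma 3, $L$ is feasible for $\zeta_{p-1}^+$. By (8), $L(F)<\zeta^*$.

**Perturbation.** Move $y$ slightly to a rational vector in general position, and make $\lambda$ a small positive rational. The points $\beta(B)$ stay in $\Omega$, and the same weights define a feasible functional. The finitely many values $f(\beta(B))$ change continuously. The optimum decreases by at most twice the $\ell_1$ change in $y$. The strict inequality therefore persists. ∎

The *theta rank* of a finite set is the least $k$ such that every affine function nonnegative on the set is, on the set, a sum of squares of polynomials of degree at most $k$.

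**Corollary 1.** *Over all hyperplane arrangements in $\mathbb R^p$, the largest theta rank of the set of sign vectors of the regions is exactly $p$.*

*Proof.* Lemma 2 applies to any arrangement. It shows that every function on the regions, including any square root, has degree at most $p$.

The lower bound is trivial for $p=1$. For $p\ge2$, use the unperturbed instance above. The affine function $\sum_i(z_i^++z_i^-)-(n-NA)$ is nonnegative on $\Omega$ and equals $\kappa P(B_0)$ at $\beta(B)$. So $L$ is negative on it. ∎

**Remark 1.** These results measure the strength of relaxations and do not give a faster algorithm than enumerating regions. The proof of Proposition 3 uses compactness and gives no explicit bound on $n$ or on the gap. For the standard hierarchy $\zeta_k$, we leave open whether the worst-case order is $p$ or $p+1$.

## 4. Relaxations that omit one ingredient

### 4.1 Without the arrangement constraints

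Let $\zeta_k^-$ be the order-$k$ Lasserre bound in the variables $(\beta,z,w)$ of the perspective formulation, with no big-$M$ bounds. Its constraints are $z_i^2=z_i$ and $w_i=r_iz_i$. Its objective is $\lambda\|\beta\|^2+\sum_i[(r_i-w_i)^2+z_i]$.

**Proposition 4.** *For every $k\ge1$ there is an instance with $p=1$, $n=2^{2k^2+1}-1$ and $\lambda>0$ such that $\zeta_k^-<\zeta^*=\zeta_2$. The gap persists if all valid equations are added to $\zeta_k^-$.*

*Proof.* We use symmetrization and Markov's inequality, as in Nisan and Szegedy (1994). Put $T=2k^2+1$, and choose $\eta>0$ with

$$
2k^2\sqrt{1+T(2\eta+\eta^2)}<T. \tag{9}
$$

Start from $[0,1]$. In each of $T$ rounds, remove from every remaining interval the concentric open interval that is shorter by the factor $1+\eta$. Write the $n$ removed intervals as $(c_i-\delta_i,c_i+\delta_i)$, and choose observations with $r_i=(c_i-\beta)/\delta_i$. All endpoints are distinct, so Proposition 2 gives $\zeta_2=\zeta^*$ for every $\lambda$.

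First let $\lambda=0$. The removed intervals are disjoint, so $\zeta^*=n-1$. Put $s=\mathbf 1-z$. Suppose that the objective minus $\zeta^*$ is a sum of squares of polynomials of degree at most $k$ on the feasible set. Then

$$
1+\sum_is_i(r_i^2-1)=\|g(s,\beta)\|^2\qquad\text{on }\{0,1\}^n\times\mathbb R,
$$

where $g$ is a vector of polynomials of degree at most $k$ in $s$. Comparing degrees in $\beta$ shows that each $g(s,\cdot)$ is affine, and that $g(0,\cdot)$ is a constant unit vector $g_0$. Also $g(\mathbf e_i,c_i)=0$, where $\mathbf e_i$ is the $i$th unit vector.

Let $\beta$ be the midpoint of a uniformly random one of the $2^T$ final intervals. Let $i_t$ be the interval removed in round $t$ from the interval containing $\beta$. Given $i_t=i$, the mean of $\beta$ is $c_i$, and $|r_i|\le1+\eta$. Since $g$ is affine in $\beta$, we get $\mathbb E\,g(\mathbf e_{i_t},\beta)=0$.

Let $s_{i_1},\dots,s_{i_T}$ be independent Bernoulli variables with mean $\theta$, and set the other entries of $s$ to zero. Then $\varphi(\theta)=\mathbb E\langle g(s,\beta),g_0\rangle$ is a polynomial of degree at most $k$, with

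$$
\varphi'(0)=-T,\qquad\max_{[0,1]}|\varphi|\le\sqrt{1+T(2\eta+\eta^2)}.
$$

Markov's inequality $|\varphi'(0)|\le2k^2\max_{[0,1]}|\varphi|$ now contradicts (9).

By Lemma 1, some signed combination of evaluations at feasible points is feasible for the relaxation and has value below $\zeta^*$. It satisfies every valid equation. Its value is continuous in $\lambda$, and $\zeta^*$ is nondecreasing in $\lambda$. So the gap persists for small $\lambda>0$. ∎

### 4.2 Convexifying $k$ observations at a time

For $I\subseteq[n]$, let $\mathcal P_I$ be the space of functions on $\Omega$ that are quadratic on each region of the arrangement of the observations in $I$. Let $\zeta_k^{\rm loc}$ be the infimum of $L(f)$ over linear functionals on $\sum_{|I|\le k}\mathcal P_I$ such that $L(1)=1$ and $L\ge0$ on the nonnegative members of each $\mathcal P_I$.

This relaxation, in the style of Sherali and Adams (1990), enforces the convex hull of every $k$ observations. It includes all products of their indicators with the first and second moments of $\beta$.

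**Proposition 5.** *For every $n\ge5$ there is an instance with $p=2$ and $\lambda>0$ such that $\zeta_k^{\rm loc}<\zeta^*$ whenever $1\le k\le(n-3)/2$.*

*Proof.* We use the minimizers to force the terms of a certificate to vanish, a familiar obstruction for such hierarchies (see Lasserre 2013). Take

$$
x_i=K\big(\cos(2\pi i/n),\ \sin(2\pi i/n)\big),\qquad y_i=K.
$$

The central lines are tangent to the unit circle, so no three meet. Choose $K>1$ so large that no three bands meet. Let $v_i$ be the intersection of lines $i$ and $i+1$, with indices modulo $n$. At $\lambda=0$ we have $\zeta^*=f(v_i)=n-2$ and $f(0)=n$.

Suppose $f-\zeta^*=\sum_{|I|\le k}u_I$ with $0\le u_I\in\mathcal P_I$. Then every $u_I$ vanishes at every $v_i$. Fix $I$. At least $n-2k\ge3$ indices $i$ satisfy $i,i+1\notin I$. For these indices, $r_j(v_i)>1$ for all $j\in I$, so $v_i$ lies in the same open region of $I$ as the origin.

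On this region, the quadratic $u_I$ has three noncollinear minimizers of value zero. Its gradient is affine, so $u_I$ vanishes throughout the region. Hence $f(0)-\zeta^*=0$, a contradiction. Apply Lemma 1 and pass to small $\lambda>0$ as in Proposition 4. ∎

On the same instance $\zeta_2^+=\zeta^*$, although each moment in that relaxation involves at most four observations.

## Appendix A. Additional technical details

### A.1 Proof of Proposition 2

Let $L$ be feasible at order $p+1$. We use (2) inside $L$ only in degrees at most $2p+2$. By Cauchy–Schwarz, $L(g^2)=0$ implies $L(gu)=0$ whenever $g$ and $u$ have degree at most $p+1$.

**Empty sign patterns have zero mass.** Fix a minimal dependent set $C$. Modulo constant multiples of (2), each $a_j\ell_je_j$ is a nonnegative combination of the constraints (3). For $a_j>0$ this follows from (4). For $a_j<0$ and $j=(i,+)$, it follows from

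$$
(1-z_i^+)(1-r_i)\equiv\big[1-z_i^+-z_i^--(r_i-w_i^++w_i^-)\big]+(w_i^--z_i^-)+2z_i^-.
$$

The case $j=(i,-)$ is symmetric.

Multiply by the square of $\prod_{l\in C\setminus\{j\}}e_l$, a polynomial of degree at most $p$. This gives $L(a_j\ell_jH_C)\ge0$. Summing over $j$ and using (5) gives $\gamma_CL(H_C)\le0$. Since $\gamma_C>0$ and $L(H_C)=L(H_C^2)\ge0$, we conclude that $L(H_C^2)=0$.

Now let $J$ be disjoint from $C$ with $|C|+|J|\le2p$, and let $q$ be quadratic in $\beta$. Partition $J$ into $J_1$ and $J_2$ with $|C|+|J_1|\le p+1$ and $|J_2|\le p-1$. By Cauchy–Schwarz,

$$
L\big((H_Ch_{J_1})^2\big)=L(H_Ch_{J_1})=0.
$$

A second application, with $u=h_{J_2}q$, gives

$$
L(H_Ch_Jq)=0. \tag{10}
$$

**Reduction of the certificate.** Write each $\mathbf 1_Ra_{R,l}$ in (6) as a polynomial $g_{R,l}$ that is a sum of independent monomials $h_J$ with affine coefficients. These polynomials have degree at most $p+1$.

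Using (2), reduce $F-\zeta^*-\sum g_{R,l}^2$ to a combination of monomials $h_J$, $|J|\le2p$, with coefficients quadratic in $\beta$. Lemma 2 and (10) reduce it further to

$$
Q=\sum_{J\text{ independent}}h_J\,q_J(\beta).
$$

Neither reduction changes the value of $L$ or the function on $\Omega$. Thus $\hat Q=0$.

Suppose some $q_J\ne0$, and take such a $J$ that is maximal under inclusion. By general position, some point lies on the hyperplanes in $J$ and on no others. Near this point, all $2^{|J|}$ patterns of $(h_j)_{j\in J}$ occur on open sets, and the other $h_j$ are constant. Each pattern turns $Q$ into the zero polynomial in $\beta$. By maximality, the alternating sum of these polynomials is $\pm q_J$, a contradiction.

Hence $Q=0$, and $L(F)-\zeta^*=\sum L(g_{R,l}^2)\ge0$. ∎

### A.2 Squares of exponential polynomials

Let $\mathcal E_m$ be the set of functions

$$
G(x)=\sum_{j=1}^m e^{\mathrm i\alpha_j^\top x}q_j(x),
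$$

where $\alpha_j\in\mathbb R^D$ and the $q_j$ are complex polynomials of degree less than $m$. The frequencies $\alpha_j$ may vary with $G$.

**Lemma 4.** *For every $m$ there exist $D$, a rational polynomial $P\ge0$ on $\mathbb R^D$ of degree $12$ with $P(0)=0$, and a function $\rho:\mathbb Z^D\to\mathbb R$ decaying faster than any power, such that*

$$
\sum_S\rho(S)P(S)<0,\qquad\sum_S\rho(S)|G(S)|^2\ge0\quad\text{for all }G\in\mathcal E_m.
$$

It is essential that the degree of $P$ does not grow with $m$, because in our application $m$ is determined by that degree.

*Proof.* We use the form

$$
M(s)=s_1^4s_2^2+s_1^2s_2^4+s_3^6-3s_1^2s_2^2s_3^2,
$$

which is nonnegative but not a sum of squares of polynomials (Motzkin 1967). By Taylor expansion, such a form is not even a sum of squares of smooth functions near $0$; see Scheiderer (2000) and Bony et al. (2006) for this local obstruction. We make the obstruction uniform over $\mathcal E_m$.

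Let $D=3d$, and write $x=(x_1,x_2,x_3)$ with $x_a\in\mathbb R^d$. Define

$$
P_0(x)=M\big(\|x_1\|^2-1,\ \|x_2\|^2-1,\ \|x_3\|^2-1\big).
$$

Then $P_0\ge0$ and $P_0(0)=0$. For $s\in(-1,\infty)^3$, let $\gamma_s$ be the law of independent blocks $x_a\sim\mathcal N(0,(1+s_a)I/d)$. Every moment of $\|x_a\|^2$ tends to the corresponding power of $1+s_a$, so

$$
\int P_0\,d\gamma_s\longrightarrow M(s)\qquad(d\to\infty). \tag{11}
$$

**Step 1: a Taylor estimate independent of $d$.** Fix a product grid $\mathcal T\subset[1,2]^3$ with $m$ points on each axis. Let $G\in\mathcal E_m$, and put $\Phi(s)=\int|G|^2d\gamma_s$.

Let $U_a\subseteq\mathbb R^d$ be the span of the $a$th blocks of the frequencies of $G$. Put $U=U_1\oplus U_2\oplus U_3$, so that $\dim U\le3m$. A sample from $\gamma_s$ can be written as $x'+D_s\xi$, where:

- $x'\in U$ is Gaussian, with density denoted by $\phi_s$;
- $\xi$ is independent of $x'$ and is the projection onto $U^\perp$ of a sample from $\gamma_0$;
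- $D_s$ multiplies block $a$ by $\sqrt{1+s_a}$.

In the $L^2$ space of Lebesgue measure on $U$ times the law of $\xi$, define

$$
\Psi(s)(x',\xi)=G(x'+D_s\xi)\sqrt{\phi_s(x')}.
$$

Then $\|\Psi(s)\|^2=\Phi(s)$. We bound the derivatives in $s$ of order at most four on $[-\frac12,\frac12]^3$. The constants $C$ below depend only on $m$.

The exponentials in $G$ do not depend on $\xi$. So for fixed $(x',\xi)$, the first factor is a polynomial of degree less than $m$ in the numbers $\sqrt{1+s_a}$. By Lagrange interpolation on $\mathcal T$, this factor and its derivatives are at most $C\sum_{s'\in\mathcal T}|G(x'+D_{s'}\xi)|$ in absolute value.

Each derivative of $\sqrt{\phi_s}$ equals $\sqrt{\phi_s}$ times a polynomial in the numbers $d\|x'_a\|^2$, with degree and coefficients bounded in terms of $m$. For $s'\in\mathcal T$ we have $1+s_a\le3/2$ and $2\le1+s_a'\le3$. Since $\dim U\le3m$,

$$
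\sqrt{\phi_s(x')/\phi_{s'}(x')}\le Ce^{-d\|x'\|^2/24}.
$$

So these derivatives are at most $C\sqrt{\phi_{s'}}$ in absolute value, for every $s'\in\mathcal T$.

By the product rule, the derivatives of $\Psi$ are bounded pointwise by $C\sum_{s'\in\mathcal T}|\Psi(s')|$. The cubic Taylor polynomial $\Psi_3$ of $\Psi$ at $0$ therefore has coefficients in $L^2$, and

$$
\|\Psi(s)-\Psi_3(s)\|^2\le C\|s\|^8\sum_{s'\in\mathcal T}\Phi(s'). \tag{12}
$$

**Step 2: a signed mixture of Gaussians.** By Lemma 1, there are finitely many points $s^i\in[-\frac12,\frac12]^3$ and weights $\pi_i$ such that $\sum_i\pi_iM(s^i)<0$, while $\sum_i\pi_iq(s^i)^2\ge0$ for every real polynomial $q$ of degree at most three.

Let $0<\varepsilon<1$. The function $s\mapsto\|\Psi_3(\varepsilon s)\|^2$ is a sum of such squares, so $\sum_i\pi_i\|\Psi_3(\varepsilon s^i)\|^2\ge0$. Combine this with (12) and the inequality

$$
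\big|\|u\|^2-\|v\|^2\big|\le\varepsilon\|u\|^2+(1+1/\varepsilon)\|u-v\|^2,
$$

applied to $u=\Psi(\varepsilon s^i)$ and $v=\Psi_3(\varepsilon s^i)$. We obtain $\int|G|^2dW\ge0$, where

$$
W=\sum_i(\pi_i+\varepsilon|\pi_i|)\,\gamma_{\varepsilon s^i}+C'\varepsilon^7\sum_{s'\in\mathcal T}\gamma_{s'}
$$

and $C'$ does not depend on $G$, $d$ or $\varepsilon$. By (11) and homogeneity,

$$
\lim_{d\to\infty}\int P_0\,dW=\varepsilon^6\sum_i\pi_iM(s^i)+O(\varepsilon^7).
$$

Fix $\varepsilon$ small and then $d$ large, so that $\int P_0\,dW<0$.

**Step 3: passage to the lattice.** Take a Schwartz function $\psi$ on $\mathbb R^D$ with $\int|\psi|^2=1$ whose Fourier transform is supported inside $(-\pi,\pi)^D$. Poisson summation gives $\sum_{S\in\mathbb Z^D}|\psi(S-v)|^2=1$ for every $v\in\mathbb R^D$. For a positive integer $\sigma$, put

$$
P(S)=P_0(S/\sigma),\qquad\rho(S)=\int|\psi(S-\sigma x)|^2\,dW(x).
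$$

The function $\rho$ decays faster than any power. Under the weights $|\psi(S-v)|^2$, all absolute moments of $S-v$ are bounded uniformly in $v$. Hence $\sum_S\rho(S)P(S)\to\int P_0\,dW$ as $\sigma\to\infty$. Fix $\sigma$ so that this sum is negative.

For $G\in\mathcal E_m$ and $\theta\in[0,2\pi]^D$, let

$$
G_\theta(v)=\sum_S\psi(S-v)G(S)e^{-\mathrm i\theta^\top S}.
$$

By Poisson summation, a term $e^{\mathrm i\alpha^\top x}q(x)$ of $G$ contributes

$$
\sum_{\eta\in\alpha-\theta+2\pi\mathbb Z^D}e^{\mathrm i\eta^\top v}\int\psi(u)\,q(u+v)\,e^{\mathrm i\eta^\top u}\,du.
$$

Each integral is a polynomial in $v$ of degree less than $m$. It vanishes unless $\eta\in(-\pi,\pi)^D$, so at most one $\eta$ contributes. Thus $x\mapsto G_\theta(\sigma x)$ belongs to $\mathcal E_m$. Parseval's identity and Step 2 give

$$
\sum_S\rho(S)|G(S)|^2=(2\pi)^{-D}\int_{[0,2\pi]^D}\int|G_\theta(\sigma x)|^2\,dW(x)\,d\theta\ge0.\qquad∎
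$$

### A.3 Proof of Lemma 3

Take $D$, $P$ and $\rho$ from Lemma 4 with $m=\binom N{p-1}$. Suppose that the required $\nu$ does not exist. By Lemma 1, for every $R$ there are finitely many $g_{R,l}\in\mathcal G$ such that

$$
P(B_0)=\sum_lg_{R,l}(B)^2\qquad\text{whenever }\|B\|_\infty\le2R. \tag{13}
$$

We show that $P$ is then a mixture of squared moduli of members of $\mathcal E_m$.

**Step 1: difference equations.** For $I\subseteq[N]$ with $|I|=p-1$, let $v_I\in\mathbb Z^p$ be the coefficient vector of $\prod_{t\in I}(1-t\xi)$. Its constant coefficient is $v_{I,0}=1$. For $a\in\mathbb Z^D$, adding $v_I\otimes a=(v_{I,l}\,a)_l$ to $B$ leaves $B[t]$ unchanged for all $t\in I$.

Write $\mathsf T$ for translation operators. For any vectors $a_I\in\mathbb Z^D$, the operator

$$
\prod_{|I|=p-1}\big(\mathsf T_{v_I\otimes a_I}-1\big) \tag{14}
$$

annihilates $\mathcal G$.

**Step 2: an invariant kernel.** Let $\Gamma_R(B,B')$ be the average of

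$$
\sum_lg_{R,l}(B+b)\,g_{R,l}(B'+b)
$$

over all integer $b$ with $b_0=0$ and $\|b\|_\infty\le R$. For fixed $B,B'$ and large $R$, (13) bounds each averaged quantity in absolute value by $\sqrt{P(B_0)P(B_0')}$. A diagonal subsequence therefore converges pointwise to a positive semidefinite kernel $\Gamma$ with these properties:

- $\Gamma(B,B)=P(B_0)$;
- the operators (14) annihilate $\Gamma(\cdot,B')$;
- $\Gamma(B+b,B'+b)=\Gamma(B,B')$ whenever $b_0=0$.

The last property holds because a fixed shift changes a vanishing fraction of the averaging box.

**Step 3: spectral decomposition.** Write points as $(S,b)$, with $S\in\mathbb Z^D$ and $b\in\mathbb Z^{D(p-1)}$. For finitely supported complex $(c_S)$, the function

$$
b\mapsto\sum_{S,S'}c_S\overline{c_{S'}}\,\Gamma\big((S,b),(S',0)\big)
$$

is positive definite. By Herglotz's theorem, it is the Fourier transform of a finite positive measure on the torus. Polarization gives a complex measure for each pair $(S,S')$. These countably many measures have densities with respect to one finite positive measure $\tau$:

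$$
\Gamma\big((S,b),(S',0)\big)=\int e^{\mathrm i\theta^\top b}\,\Gamma_\theta(S,S')\,d\tau(\theta).
$$

Testing on the countably many $(c_S)$ with entries in $\mathbb Q+\mathrm i\mathbb Q$ shows that $\Gamma_\theta$ is positive semidefinite for almost every $\theta$.

Write $\theta=(\theta_1,\dots,\theta_{p-1})$, and put $\alpha_I=-\sum_{l\ge1}v_{I,l}\theta_l$. By (14) and uniqueness of Fourier transforms, for almost every $\theta$ all the operators

$$
\prod_{|I|=p-1}\big(\mathsf T_{a_I}-e^{\mathrm i\alpha_I^\top a_I}\big) \tag{15}
$$

annihilate all the functions $\Gamma_\theta(\cdot,S')$.

Fix such a $\theta$. Represent $\Gamma_\theta$ as the Gram kernel of vectors indexed by $S$, and take coordinates in an orthonormal basis of their closed span:

$$
\Gamma_\theta(S,S')=\sum_lG_l(S)\overline{G_l(S')}.
$$

Applying (15) to the Gram vectors gives a vector in their span that is orthogonal to all of them, and hence zero. So (15) annihilates each $G_l$.

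**Step 4: solving the difference equations.** The following argument is classical. In the ring of Laurent polynomials in the $D$ unit shifts, let $\mathfrak m_I$ be the maximal ideal generated by all the operators $\mathsf T_a-e^{\mathrm i\alpha_I^\top a}$. The product of these $m$ ideals annihilates $G_l$.

Powers of distinct maximal ideals are comaximal. By the Chinese remainder theorem, $G_l$ is a sum of at most $m$ functions, each annihilated by some $\mathfrak m_I^m$. After division by $e^{\mathrm i\alpha_I^\top S}$, such a function has all $m$-fold differences equal to zero. It is then a polynomial of degree less than $m$. Thus $G_l$ is the restriction to $\mathbb Z^D$ of a member of $\mathcal E_m$.

Finally, $P(S)=\int\Gamma_\theta(S,S)\,d\tau(\theta)$, and $\sum_S|\rho(S)|P(S)<\infty$. By Fubini's theorem,

$$
\sum_S\rho(S)P(S)=\int\sum_S\rho(S)\,\Gamma_\theta(S,S)\,d\tau(\theta).
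$$

For almost every $\theta$, the integrand converges absolutely and equals $\sum_l\sum_S\rho(S)|G_l(S)|^2\ge0$. But the left side is negative by Lemma 4. This contradiction proves Lemma 3. ∎
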